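# BOUNDING KRUSKAL'S STRESS BY COUNTING TRIPLES

Claude

*Autonomous unpublished manuscript*

De Leeuw and Stoop showed that, for $n\ge 3$ objects and Euclidean distances, the minimum of Kruskal's stress formula one is at most $\{(n-2)/(3n)\}^{1/2}$. Their proof reduces the problem to one without data, which is then solved on the line. This note keeps the reduction and simplifies the solution. Oriented residuals add up to $\pm1$ around every triple of points on a line, and squaring this relation gives the constant and all optimal configurations at once. No sum of squared ranks is evaluated, and no appeal is made to the Cauchy–Schwarz inequality. Their bound for two dimensions is also proved in full.

Key words: nonmetric scaling, stress, unidimensional scaling, triads.

## Introduction

How badly can the best configuration fit in the nonmetric scaling method of Kruskal (1964)? De Leeuw and Stoop (1984) bound the misfit in two steps. Their Theorem 1, which they call the main theorem, bounds the minimum of stress formula one for $n\ge3$ objects in $p$ Euclidean dimensions by a quantity $\kappa(n,p)$ that does not depend on the data. Their Theorem 2 turns this into a number by solving an extremal problem:

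$$\kappa(n,p)\le\kappa(n,1)=\Bigl(\frac{n-2}{3n}\Bigr)^{1/2}.$$

Their Theorem 3 gives a better bound for $p=2$.

All three theorems are proved below, under their original numbers and without using any result of that paper. The first step is a single observation. It is repeated here, and I claim no simplification of it. The simplification is in the second step, where the work lies. The standard argument combines three summation identities with the Cauchy–Schwarz inequality. The present one expands one square.

## Basic Notations and Definitions

Throughout, $n\ge3$ and $p\ge1$. A *configuration* $X$ consists of $n$ points in $\mathbb R^p$, not all coincident, and $d=(d_{ij})$ is the array of their Euclidean distances. For an array $f$, let $\langle f\rangle$ be its average over the pairs $i<j$, and let $\|f\|=\langle f^2\rangle^{1/2}$.

The *dissimilarities* $\Delta=(\delta_{ij})$ are a ranking of the pairs. A nonnegative array $\hat d$ is *monotone* if $\delta_{ij}<\delta_{k\ell}$ implies $\hat d_{ij}\le\hat d_{k\ell}$. Let $s(X,\Delta)$ be the minimum of $\|d-\hat d\|$ over monotone $\hat d$. The two stress formulas, and the relative spread of the distances, are

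$$\sigma_1(X,\Delta)=\frac{s(X,\Delta)}{\|d\|},\qquad \sigma_2(X,\Delta)=\frac{s(X,\Delta)}{\|d-\langle d\rangle\|},\qquad \tau(X)=\frac{\|d-\langle d\rangle\|}{\|d\|}. \tag{1}$$

The second formula is defined only if the distances are not all equal.

Write $\sigma_1(\Delta,n,p)$, $\sigma_2(\Delta,n,p)$ and $\kappa(n,p)$ for the infima of these three functions over the configurations on which they are defined. The maxima of the first two over $\Delta$ are $\mu_1(n,p)$ and $\mu_2(n,p)$.

## Basic Results

*Theorem 1*

a: $\sigma_1(\Delta,n,p)\le\mu_1(n,p)\le\kappa(n,p)$,

b: $\sigma_2(\Delta,n,p)\le\mu_2(n,p)\le1$,

c: $\sigma_1(X,\Delta)/\sigma_2(X,\Delta)\ge\kappa(n,p)$, whenever the ratio is defined.

*Proof.* The constant array $\langle d\rangle$ is monotone, so $s(X,\Delta)\le\|d-\langle d\rangle\|$. By (1), $\sigma_1(X,\Delta)\le\tau(X)$ and $\sigma_2(X,\Delta)\le1$. Taking the infimum over $X$ and then the maximum over $\Delta$ gives (a) and (b). The ratio in (c) equals $\tau(X)$. □

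This is the argument of De Leeuw and Stoop. They also note, for numerical purposes, that minimizing $\tau$ is metric scaling with equal dissimilarities. Indeed, the quadratic $\|1-td\|^2=1-2t\langle d\rangle+t^2\langle d^2\rangle$ is least at $t=\langle d\rangle/\langle d^2\rangle>0$, so

$$\min_{t>0}\|1-td\|^2=1-\frac{\langle d\rangle^2}{\langle d^2\rangle}=\tau(X)^2. \tag{2}$$

The configuration $tX$ has distances $td$. Hence $\kappa(n,p)^2$ is the infimum of $\|1-d\|^2$ over configurations, and the two problems have the same minimizers up to scale.

## Results in One Dimension

Three points on a line cannot be at mutual distance one, because the longest distance is the sum of the other two. The next proof adds up this obstruction over all triples.

*Theorem 2*

$$\kappa(n,p)\le\kappa(n,1)=\Bigl(\frac{n-2}{3n}\Bigr)^{1/2}<\frac1{\sqrt3}.$$

On the line, $\tau$ is minimized exactly by the equally spaced configurations.

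*Proof.* The first inequality holds because $\mathbb R^p$ contains a line, and the last is clear. By (2) it remains to minimize $\|1-d\|^2$ over real numbers $x_1\le\dots\le x_n$. For all $i,j$ put

$$r_{ij}=\operatorname{sign}(i-j)-(x_i-x_j),\qquad R_i=\sum_j r_{ij}.$$

Then $r_{ji}=-r_{ij}$, and $r_{ij}^2=(1-d_{ij})^2$ for $i\ne j$. Around a triple the coordinates cancel, leaving

$$r_{ij}+r_{jk}+r_{ki}=\begin{cases}\pm1&\text{if } i,j,k \text{ are distinct},\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

Square (3) and sum over all $n^3$ triples. Each of the three squares contributes $n\sum_{i,j}r_{ij}^2=n^2(n-1)\|1-d\|^2$. Each of the three cross terms contributes $2\sum_{i,j,k}r_{ij}r_{jk}=-2\sum_jR_j^2$. Thus

$$3n^2(n-1)\,\|1-d\|^2=n(n-1)(n-2)+6\sum_iR_i^2. \tag{4}$$

So $\|1-d\|^2\ge(n-2)/(3n)$, with equality if and only if every $R_i$ vanishes. Since $R_i=(2i-n-1)-n(x_i-\bar x)$, where $\bar x$ is the mean of the $x_i$, this happens exactly when the points are equally spaced with step $2/n$. □

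The signs refer to the indices, so coincident points need no separate treatment. Theorems 1 and 2 together give, for every $\Delta$,

$$\sigma_1(\Delta,n,p)\le\mu_1(n,p)\le\kappa(n,p)\le\kappa(n,1)=\Bigl(\frac{n-2}{3n}\Bigr)^{1/2}<\frac1{\sqrt3}. \tag{5}$$

## An Excursion: Earlier Proofs

By (2), the evaluation of $\kappa(n,1)$ is equivalent to the sharp inequality

$$\Bigl(\sum_{i<j}|x_i-x_j|\Bigr)^2\le\frac{n^2-1}{3}\sum_{i<j}(x_i-x_j)^2 .$$

This is the finite form of the inequality between Gini's mean difference and the standard deviation, associated with Glasser (1962). It was also Problem 5 of the 2003 International Mathematical Olympiad. The shortest earlier proof known to me is essentially that of De Leeuw and Stoop. After ordering the points, it establishes

$$\sum_{i<j}d_{ij}=\sum_i(2i-n-1)(x_i-\bar x),$$

$$\sum_{i<j}d_{ij}^2=n\sum_i(x_i-\bar x)^2,$$

$$\sum_i(2i-n-1)^2=\frac{n(n^2-1)}3 .$$

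It then applies the Cauchy–Schwarz inequality with its equality case, and converts the result into a value of $\tau$. A variant that I recall from olympiad solutions applies Cauchy–Schwarz to the arrays $d_{ij}$ and $j-i$. It needs the identity $\sum_{i<j}(j-i)d_{ij}=\frac n2\sum_{i<j}d_{ij}$ and the power sum $\sum_{i<j}(j-i)^2=n^2(n^2-1)/12$.

After the rescaling (2), the present proof uses only the identity (4) and the nonnegativity of squares. The centered ranks play no part in the lower bound and appear only when the minimizer is read off. The constant comes from a count: there are $n-2$ ways to complete a pair to a triple, and there are three squared terms, each with a free index taking $n$ values.

The expansion of a squared cyclic sum is not new. For tournaments it amounts to the formula of Kendall and Babington Smith (1940) for the number of circular triads. For general skew-symmetric arrays it expresses the Hodge decomposition on a complete graph, as used in ranking by Jiang, Lim, Yao and Ye (2011). Writing one-dimensional stress, for a fixed order of the points, as a constant plus a sum of squares goes back at least to Defays (1978), and (4) is an instance of that form. What I have not seen elsewhere is the use of (3) to obtain this form together with its constant, and so prove Theorem 2.

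## Results in Two Dimensions

This section is not needed for (5). Let $\kappa^*(n,2)$ be the value of $\tau$ at a regular $n$-gon.

*Theorem 3*

$$\kappa(n,2)\le\kappa^*(n,2)=\Bigl\{1-\frac{2\cot^2(\pi/2n)}{n(n-1)}\Bigr\}^{1/2}<\Bigl(1-\frac8{\pi^2}\Bigr)^{1/2}.$$

*Proof.* The first inequality holds by definition. Put $\alpha=\pi/(2n)$. On the unit circle, the distances from one vertex to the others are $2\sin2k\alpha$ for $k=1,\dots,n-1$. Their sum is $2\cot\alpha$, because

$$2\sin2k\alpha\,\sin\alpha=\cos(2k-1)\alpha-\cos(2k+1)\alpha$$

telescopes. Their squares $2-2\cos(2k\pi/n)$ have sum $2n$. Substitution in (2) gives the formula. Finally, $\sin\alpha<\alpha$ and $4n>\pi^2$ give

$$\cot^2\alpha=\frac1{\sin^2\alpha}-1>\frac{4n^2}{\pi^2}-1>\frac{4n(n-1)}{\pi^2},$$

which is the last inequality. □

For $n=4$ the formula gives $.169$, in agreement with Table 3 of De Leeuw and Stoop. The polygon value is also computed by Damrich and Kobak (2026, Appendix C).

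De Leeuw and Stoop remark that $\kappa^*(n,2)$ is the minimum of $\tau$ on a circle, and refer to Fejes Tóth (1956), who maximizes the sum of the distances. Since the sum of the squared distances varies as well, I add a direct proof.

*Theorem 4*

If the $n$ points of $X$ lie on a circle, then $\tau(X)\ge\kappa^*(n,2)$.

*Proof.* Take the circle to have radius one, with the points at angles $2\theta_j$, where $0\le\theta_1\le\dots\le\theta_n<\pi$. With $u_j=2\cos\theta_j$ and $v_j=\sin\theta_j$,

$$d_{jk}=2\sin(\theta_k-\theta_j)=u_jv_k-u_kv_j\qquad(j<k).$$

Subtracting a multiple of $u$ from $v$ leaves these determinants unchanged, so we may take $u$ and $v$ orthogonal. Then

$$\sum_{j<k}d_{jk}^2=|u|^2|v|^2,\qquad \sum_{j<k}d_{jk}=u'Sv,$$

where $|\cdot|$ is Euclidean length and $S_{jk}=\operatorname{sign}(k-j)$. If $z^n=-1$, then

$$\sum_{k=1}^nS_{jk}z^k=\sum_{k=j+1}^{j+n-1}z^k=\frac{1+z}{1-z}\,z^j .$$

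Hence $S$ has the $n$ distinct eigenvalues $\mathrm i\cot\{(2m-1)\pi/(2n)\}$, $m=1,\dots,n$. Being real and skew-symmetric, $S$ is normal, so its operator norm is $\cot(\pi/2n)$. Therefore

$$\Bigl(\sum_{j<k}d_{jk}\Bigr)^2\le\cot^2(\pi/2n)\sum_{j<k}d_{jk}^2,$$

and (2) completes the proof. □

Both ingredients are classical. Writing chords as determinants is the usual link between Ptolemy's theorem and the Plücker relation. The norm of $S$ is the constant in the eigenvalue bound of Pick (1922).

## Conclusion

The bound (5) rests on two facts: constant disparities are always admissible, and coordinate differences cancel around a triple. The first is the observation of De Leeuw and Stoop. The second, squared and summed, replaces their extremal calculation and accounts for the constant $(n-2)/(3n)$. The cancellation uses the order of the line, and the argument does not determine $\kappa(n,p)$ for $p\ge2$.
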